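# On the Range of the Logarithmic Convexity Conditions for the Super-Halley Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro and Hernández analyzed the super-Halley method for a convex increasing function $f$ under the conditions $|L_f|\le 1/k$, $k>1.754877$, and $|L_{f'}|<2(k-1)^2-1/k$, where $L$ is the degree of logarithmic convexity. We study how far these conditions can be extended. On the real line, for iterates that stay in the interval considered, the second condition can be dropped, and the best value of $k$ is then $(1+\sqrt3)/2$. For gradients of functions with positive definite Hessian, we impose affine invariant forms of both conditions on a compact sublevel set. In the plane, for large $k$, the critical bound in the second condition is $k+O(1)$: the bound $k-35$ ensures convergence, whereas $k+2$ permits an attracting cycle. The bound $k/2$ suffices in every dimension when $k\ge100$.

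**Key Words.** Super-Halley method, degree of logarithmic convexity, affine invariance, maximum principle, attracting cycles.

## 1. Introduction

We deal with the super-Halley method, or convex acceleration of Newton's method (Ref. 1), for an equation $F(x)=0$. Put $u(x)=F'(x)^{-1}F(x)$. In terms of the degree of logarithmic convexity (Refs. 2 and 3),
$$L_F(x)=F'(x)^{-1}F''(x)u(x),$$
the method reads
$$x_{n+1}=G(x_n)=x_n-H(L_F(x_n))u(x_n),\qquad H(z)=1+\frac{z}{2(1-z)}.\tag{1}$$
The Newton map $N(x)=x-u(x)$ has derivative $L_F$.

For a convex increasing scalar function $f$, Ezquerro and Hernández (Ref. 1) obtain convergence from bounds on $L_f$ and $L_{f'}=f'f'''/f''^2$. Their Theorem 2.1 assumes $L_f<1$ and $L_{f'}\le0$. Their Theorems 2.2 and 2.3(i) take $k>1.754877$ and use
$$|L_f|\le1/k,\qquad |L_{f'}|<2(k-1)^2-1/k,\tag{2}$$
together with conditions that keep the iterates in the domain. For operators, they turn instead to Kantorovich conditions in a fixed norm. We ask how much (2) can be weakened, and how much of it survives for systems.

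By a *gradient system* we mean $F=\nabla\phi$, where $\phi$ is $C^4$ on an open convex subset of $\mathbb R^d$, has positive definite Hessian, and has a minimizer $x^*$. The operators
$$L_j(x)=F'(x)^{-1}F^{(j+1)}(x)u(x)^j,\qquad j\ge1,$$
when they exist, are self-adjoint for the product $\langle v,w\rangle_x=\langle F'(x)v,w\rangle$. We have $L_1=L_F$, and $L_2=L_f^2L_{f'}$ if $d=1$. Accordingly, we write $|L_{F'}|\le M$ if
$$|\langle L_2v,v\rangle_x|\le M\|L_Fv\|_x^2\quad\text{for all }v,$$
and $L_{F'}\le0$ if $\langle L_2v,v\rangle_x\le0$ for all $v$. With $\rho$ denoting the spectral radius, the affine invariant counterpart of (2) is
$$\rho(L_F)\le1/k,\qquad |L_{F'}|\le M.\tag{3}$$

Let $M_d(k)$ be the supremum of the $M\ge 0$ with the following property: whenever a gradient system in $\mathbb R^d$ satisfies (3) on a compact sublevel set $D$ of $\phi$, every sequence (1) contained in $D$ converges to $x^*$. We prove that, for all sufficiently large $k$,
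$$M_1(k)=\infty,\qquad k-35\le M_2(k)\le k+2,\qquad k/2\le M_d(k)\le k+2\quad(d\ge3).\tag{4}$$
Thus the quadratic bound in (2) is unnecessary on the line and is too generous by a factor of order $k$ for systems. The planar construction applies also to the methods of Halley and Chebyshev. On the resulting examples, Newton's method converges from every point.

Later results on (1) include a global theorem for scalar equations (Ref. 4) and semilocal theorems in a fixed norm (Refs. 5 and 6). Global results under affine invariant assumptions are known for damped and undamped Newton iterations (Refs. 7 and 8). We know of no earlier convergence theorem or counterexample for (1) under (3) when $d\ge2$.

Two ingredients have precedents in other fields. That pointwise eigenvalue bounds need not control an iteration is familiar from the discrete Markus–Yamabe problem (Ref. 9). The variation of an extreme eigenvector in Lemma 3.1 is borrowed from maximum principles for tensors (Ref. 10).

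## 2. Convergence on the Real Line

Let $f\in C^2[a,b]$ satisfy $f'>0$, $f''\ge0$ and $f(a)<0<f(b)$. We translate its root to $0$.

**Theorem 2.1.** Let $k_*=(1+\sqrt3)/2=1.366\ldots$

(i) If $k\ge k_*$ and $|L_f|\le1/k$, every sequence (1) contained in $[a,b]$ converges to the root.

(ii) If $1<k<k_*$, there is a smooth $f$ as above, with $|L_f|\le1/k$, for which (1) has an attracting cycle of period two.

**Proof.** Put $c=1/k_*=\sqrt3-1$, so that $H(c)=1+1/c$. We have
$$u(t)=t-\int_0^tL_f,\qquad G(t)/t=1-H(L_f(t))\,u(t)/t.$$

(i) For $t>0$, we have $0<u/t\le1$ and $1\le H(L_f)\le1+1/c$. The two upper bounds cannot both be attained, since $u(t)=t$ forces $L_f(t)=0$. Hence $-1/c<G(t)/t<1$.

For $t<0$, we have $1\le u/t<1+c$ and $0<H(L_f)\le1$, so that $-c<G(t)/t<1$.

Therefore $V(t)=\max\{t,-ct\}$ satisfies $V(G(t))<V(t)$ for $t\ne0$. Along the sequence, $V$ decreases to a limit. By continuity, every limit point $t$ satisfies $V(G(t))=V(t)$ and so equals $0$.

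(ii) Let $c'=1/k>c$. We construct a smooth function $L$ vanishing near $0$. On $[0,\infty)$, take $0\le L\le c'$ and $L(1)=c'$, with $\int_0^1L$ so small that
$$r=\Big(1-\int_0^1L\Big)H(c')-1>1/c.$$
Since $rc'>1$, on the negative axis we can take $-c'\le L\le0$, with support in $(-r,0)$ and integral $-1$. Set
$$u(t)=t-\int_0^tL,\qquad f(t)=t\exp\int_0^t\Big(\frac1{u(s)}-\frac1s\Big)ds.$$
Then $f'>0$, $f/f'=u$ and $L_f=L$. Also $f''\ge0$, because $tL(t)\ge0$. Finally, $G(1)=-r$ and $G\equiv1$ near $-r$. □

**Remark 2.1.** If $d=1$, condition (3) gives $|f'f'''|\le Mf''^2$. By Gronwall's inequality, $f''$ either has no zero or vanishes identically. Replacing $f(t)$ by $-f(-t)$ if necessary, we obtain $f''\ge0$. So (3) already contains the convexity hypothesis of Ref. 1, and $M_1(k)=\infty$ for $k\ge k_*$.

## 3. Sufficient Conditions for Gradient Systems

In this section, $k\ge100$ and (3) holds on a compact set $D=\{\phi\le r_0\}$. After an affine change of variable and the addition of a constant,
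$$x^*=0,\qquad\phi(0)=0,\qquad F'(0)=I,$$
and we may assume $r_0>0$. We write $A=F'$, $L=L_F$ and $\nu=\|u\|_x^2$, and $|\cdot|$ is the Euclidean norm. Our aim is to bound the eigenvalues of $A$ on $D$.

Along the Newton flow $\dot x=-u(x)$, we have
$$\dot F=-F,\quad \dot A=-AL,\quad \dot u=-u+Lu,\quad\dot\phi=-\nu,\quad \dot\nu=-2\nu+\langle Lu,u\rangle_x.\tag{5}$$
The flow stays in $D$ and tends to $0$. Hence $\phi=\int_0^\infty\nu\,dt$, and $\kappa=\nu/\phi$ satisfies $|\kappa-2|\le1/k$. In particular, $\phi$ grows exponentially along the reversed flow, so every $x\ne0$ in $D$ lies on a trajectory issuing from $\partial D$.

For a scalar function $Y$, the symbols $Y'$ and $Y''$ in this section denote the derivatives of $s\mapsto Y(x+su(x))$ at $s=0$. Since $\phi'=\phi''=\nu$, the function $B=(\phi/r)^\beta$ satisfies
$$B'=\beta\kappa B,\qquad B''=-[(1-\beta)\kappa-1]B'.\tag{6}$$
We use $B$ as a barrier in two lemmas.

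**Lemma 3.1.** If $M=k/2$, the eigenvalues of $A$ lie in $[e^{-2/k},e^{2/k}]$ on $D$.

**Proof.** Put $\alpha=1.9/k$, and suppose that the assertion fails. There is then a least $r>0$ such that, somewhere in $D_r=\{\phi\le r\}$, the matrix $A$ has an eigenvalue $e^{\sigma\alpha}$ with $\sigma=\pm1$. On $D_r$, all eigenvalues lie in $[e^{-\alpha},e^\alpha]$.

Take $m=M+1\le0.51k$ and $B=(\phi/r)^{0.45}$. By (6), $B'\ge0.85B$ and $B''<0$ away from $0$. Let
$$K=\sup\left\{\frac{\langle A(x)v,v\rangle^{\sigma m}-1}{B(x)}:\ x\in D_r\setminus\{0\},\ |v|=1\right\}.$$
Then
$$K\ge e^{m\alpha}-1>e^{0.95}-1>1.5.\tag{7}$$
The quotient is $O(|x|^{0.1})$ near $0$, so the supremum is attained at some $(x,v)$. The vector $v$ is an eigenvector of $A(x)$; let $\lambda$ be its eigenvalue.

Write $Lv=zv+w$ with $w\perp v$, and put $W=\langle Aw,w\rangle$. Then $|z|\le1/k$ and $\|Lv\|_x^2=\lambda z^2+W$. Let $R(s)$ be the Rayleigh quotient of $A(x+su(x))$ at the vector $v+s\sigma Mw/2$. Expansion at $s=0$ gives
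$$R(0)=\lambda,\qquad R'(0)=\lambda z,$$
$$R''(0)=\langle L_2v,v\rangle_x+2\sigma MW+\tfrac12M^2(W-\lambda|w|^2).$$
Now $|W-\lambda|w|^2|\le(e^{2\alpha}-1)W$ and $M(e^{2\alpha}-1)<2$. Thus (3) yields
$$\sigma R''(0)\ge-M(\lambda z^2+W)+2MW-MW=-M\lambda z^2.$$
Consequently,
$$(R^{\sigma m})''(0)=m\lambda^{\sigma m}\big[\sigma R''(0)/\lambda+(m-\sigma)z^2\big]\ge0.$$

The function
$$g(s)=R(s)^{\sigma m}-1-KB(x+su(x))$$
vanishes at $0$, is nonpositive whenever $x+su(x)\in D_r$, and satisfies $g''(0)>0$. So $x$ is not interior to $D_r$. Hence $B(x)=1$ and $\lambda^{\sigma m}=1+K$.

Small negative values of $s$ are admissible, so $g'(0)\ge0$. This gives $0.51(1+K)\ge0.85K$, that is, $K\le1.5$, contrary to (7). □

In the plane, one eigenvalue can be controlled along the flow and the other through the determinant.

**Lemma 3.2.** If $d=2$ and $M=k-35$, the eigenvalues of $A$ lie in $[1/\chi,\chi]$ on $D$, where $\chi=3(k/32)^{1/4}$.

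**Proof.** Put $\varepsilon=32/k$, $w=Lu$ and $\eta=\|w\|_x/\|u\|_x\le1/k$. Differentiating $w=A^{-1}F''u^2$ along the flow, we get
$$\dot w=-2w+3Lw-L_2u.$$
By polarization in (3),
$$|\langle L_2u,w\rangle_x|\le M\|Lu\|_x\|Lw\|_x\le(M/k)\|w\|_x^2.$$
Together with (5), this gives
$$\frac d{dt}\|w\|_x^2\le\Big(-4+\frac{2M+5}k\Big)\|w\|_x^2,\qquad\text{and so}\qquad \eta(x(t))\le e^{-\varepsilon t}\eta(x(0)).\tag{8}$$

Fix $x=x(0)\ne0$. The vector $e^tu(x(t))=A(x(t))^{-1}F(x)$ has derivative $e^tw(x(t))$ and tends to $F(x)=A(x)u(x)$. By (5),
$$\|\cdot\|_x\le e^{t/(2k)}\|\cdot\|_{x(t)},\qquad \|u(x(t))\|_{x(t)}\le e^{-t+t/(2k)}\|u(x)\|_x.$$
Therefore, at the point $x$,
$$\|Au-u\|_x\le\frac{\|u\|_x}k\int_0^\infty e^{-(\varepsilon-1/k)t}\,dt=\frac{\|u\|_x}{31}.$$
As $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$, one of its eigenvalues lies in $[30/31,32/31]$.

Next, let $Y=\log\det A$ and $B=(\phi/r_0)^{\varepsilon/4}$. By (6) and (8), $\eta/B$ is nonincreasing along the flow. Starting from $\partial D$, we obtain $\eta\le B/k$.

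Let $l_1,l_2$ be the eigenvalues of $L$. Then $\min_i|l_i|\le\eta$, and
$$Y'=l_1+l_2,\qquad Y''=\operatorname{tr}L_2-\operatorname{tr}L^2.$$
Hence
$$|Y''|\le(M+1)(l_1^2+l_2^2)\le(1-\varepsilon)(|l_1|+|l_2|)\le(1-\varepsilon)|Y'|+2B/k.\tag{9}$$
On the other hand, (6) gives
$$B'\ge\varepsilon B/4,\qquad B''+(1-\varepsilon)B'\le-\varepsilon B'/4\le-\varepsilon^2B/16.\tag{10}$$

Let $K$ be the supremum of $|Y|/B$ on $\{0<B\le\varepsilon\}$. The quotient tends to zero at the origin. So, if $K>0$, there is a point where $\sigma Y=KB$ with $\sigma=\pm1$.

If $B<\varepsilon$ at that point, then $\sigma Y'=KB'$ and $\sigma Y''\le KB''$, and (9) and (10) give $K\varepsilon^2/16\le2/k$. If $B=\varepsilon$ there, then $K\varepsilon^2/4\le KB'\le\sigma Y'\le2/k$. In both cases $K\le1/\varepsilon$. Thus $|Y|\le1$ on $\{B\le\varepsilon\}$.

Every trajectory in $D$ enters this set within time $(4/\varepsilon)\log(1/\varepsilon)$, and $|\dot Y|\le2/k$. It follows that
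$$|Y|\le1+\tfrac14\log(k/32)\quad\text{on }D.$$
Since $31e/30<3$, the second eigenvalue also lies in $[1/\chi,\chi]$. □

**Theorem 3.1.** Let $k\ge100$, and let a gradient system satisfy (3) on a compact sublevel set $D$. Suppose that $M=k/2$, or that $d=2$ and $M=k-35$. Then $G(D)\subset D$, and (1) converges to $x^*$ from every $x_0\in D$.

**Proof.** By the lemmas, the eigenvalues of $A$ lie in $[1/\chi,\chi]$ for some $\chi\ge1$ with $2\chi^2<k$. The Euclidean operator norm of $L$ is therefore at most $c=\chi/k<1/3$. Since $N'=L$ and $D$ is convex, $|N(x)|\le c|x|$. From
$$G(x)=[I-H(L)]x+H(L)N(x),$$
we deduce
$$|G(x)|\le\frac{c(3-c)}{2(1-c)}|x|\le2c|x|,\qquad 2c<1/\chi\le1.$$
Every $y\in\partial D$ satisfies $\chi|y|^2\ge2\phi(y)\ge2\phi(x)\ge|x|^2/\chi$. Hence the open ball of center $0$ and radius $|x|/\chi$ lies in $D$. So $G(x)\in D$, and convergence follows. □

## 4. An Attracting Cycle in the Plane

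In this section, $H$ in (1) may be any real function analytic near $0$ with
$$H(0)=1,\qquad H'(0)=1/2.\tag{11}$$
This is Gander's condition for third order (Ref. 11). It holds for the super-Halley, Halley and Chebyshev methods. The matrix function $H(L)$ is analytic on the open set of matrices of sufficiently small spectral radius.

Let $q=2+\mu$, with $\mu>0$ small. If $\phi$ is positively homogeneous of degree $q$ and has positive definite Hessian, Euler's identity gives
$$u=\frac{x}{1+\mu},\qquad L_j=\ell_jI,\qquad N(x)=\ell_1x,\qquad G(x)=\gamma x,\tag{12}$$
where
$$\ell_j=\frac{\mu(\mu-1)\cdots(\mu-j+1)}{(1+\mu)^j},\qquad\gamma=1-\frac{H(\ell_1)}{1+\mu}=\frac\mu2+O(\mu^2).$$

We shall flatten the level curves of such a function along two rays. There, a tangential displacement of unit size has very small local norm, so it can be produced with almost no change in the eigenvalues of the $L_j$. Put $\Omega=(0,\infty)^2$ and $h(x)=(x_1^q+x_2^q)^{1/q}$.

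**Lemma 4.1.** There is $\mu_0>0$, depending only on $H$, with the following property. For $0<\varepsilon<\mu<\mu_0$ and $m\ge2$, there is $\Xi\in C_c^\infty(\Omega)$ such that $h^q/q+\Xi$ has positive definite Hessian on $\Omega$, and its gradient satisfies:

(a) $\rho(L_j-\ell_jI)<\varepsilon$ for $j\le m$, and $|N(x)-\ell_1x|<\varepsilon|x|$;

(b) $G(\Omega)\subset\Omega$;

(c) $G$ has a cycle of period two at which $\rho((G^2)')<1$.

**Proof.** Let $p=4m+2$. Fix a smooth even function $\zeta$, with $0\le\zeta\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $J$ interchange $x_1$ and $x_2$. Three small parameters $r,t,\eta$ will be chosen, in this order.

*Step 1. Flattening.* As $P$ runs along $\{h=1\}$ from $(1,0)$ to the diagonal, $\langle\nabla h(P),JP\rangle$ goes from $0$ to $1$. Choose $P$, with $P_1>P_2>0$, at which it equals $\gamma$. Introduce coordinates $z$ by
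$$x=z_1P+z_2(JP-\gamma P).$$
The objects $u,L_j,N,G$ are covariant under this change. In the new coordinates,
$$P=(1,0),\qquad JP=(\gamma,1),\qquad J=\begin{pmatrix}\gamma&1-\gamma^2\\1&-\gamma\end{pmatrix}.$$
Near the ray through $P$, we have $h=z_1g(z_2/z_1)$, with $g(0)=1$, $g'(0)=0$ and $g''>0$.

Choose $s_0>0$ so that the cone $\mathcal C=\{z_1>0,\ |z_2|\le s_0z_1\}$ lies in $\{x_1>x_2>0\}$. For small $s_1>0$, there is a smooth $g_0$ such that
$$g_0=g\ \ (|s|\ge s_0),\qquad g_0=1+s^{p+2}\ \ (|s|\le s_1),\qquad g_0''>0\ \ (s\ne0).$$
Indeed, on each joining interval the slope of the chord lies strictly between the prescribed end slopes. For small $t$, the function
$$g_t(s)=g_0(s)+t^ps^2\zeta(2s/s_1)$$
has $g_t''>0$.

Define $h_t=z_1g_t(z_2/z_1)$ on $\mathcal C$, extend it by symmetry to $J\mathcal C$, and put $h_t=h$ elsewhere. The Hessian of any convex combination of $h$ and $h_t$ is positive semidefinite with kernel $\mathbb Rx$. Hence the $q$th power of such a combination has positive definite Hessian.

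On $U=\{|z_1-1|\le r,\ |z_2|\le r\}$, with $r$ small, we have $h_t^q/q=z_1^q/q+R$, where
$$R=\big(z_1^{q-p-2}z_2^{p+2}+t^pz_1^\mu z_2^2\big)\,b\big(g_t(z_2/z_1)-1\big).\tag{13}$$
Here $b(s)=[(1+s)^q-1]/(qs)$ is smooth and $b(0)=1$. Put $\omega=z_2^p+t^p$, and denote partial derivatives of scalar functions by subscripts. From (13),
$$D^{i+2}R=O(\omega t^{-i})\quad(i\ge0),\qquad R_{22}=\big[(p+2)(p+1)z_2^p+2t^p\big](1+O(r)),\tag{14}$$
with constants independent of $r$ and $t$.

*Step 2. The perturbation.* The even function $2[\zeta(s)-r\zeta(rs)]/(1-r)$ has integral zero. It is therefore the second derivative of an even, compactly supported function $\theta_0$. For $r\le1/2$, we have $-4r\le\theta_0''\le2$, and $\theta_0(s)=\theta_0(0)+s^2$ on $[-1,1]$. Set
$$\theta(z_1)=t^4\theta_0\big((z_1-1)/t^2\big),\qquad\xi(z_2)=z_2\zeta(4z_2/r),\qquad\lambda=\frac{(1+\mu)^2}{H'(\ell_1)},$$
$$\Pi=\lambda t^p\theta(z_1)\xi(z_2),\qquad\psi=h_t^q/q-\Pi-\Pi\circ J.$$
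For small $t$, the support of $\Pi$ lies in the interior of $U$. Outside $U\cup JU$, the relations (12) hold for $\psi$. By symmetry, it is enough to study $U$. From now on, constants in $O(\cdot)$ may depend on $r$, while constants denoted by $C$ do not.

We have $|\Pi_{11}|\le Ct^p$, and $\nabla\Pi$, $\Pi_{12}$, $\Pi_{22}$ are $O(t^{p+2})$. Let $A=D^2\psi$. By (14), for small $r$ and then small $t$, the entry $A_{11}$ is comparable to $1$, the entry $A_{22}$ is comparable to $\omega$, and $|A_{12}|\le C\omega$. Thus $\langle Ay,y\rangle$ is comparable to $y_1^2+\omega y_2^2$, and
$$A^{-1}=\begin{pmatrix}O(1)&O(1)\\O(1)&O(1/\omega)\end{pmatrix},\qquad0<t^p(A^{-1})_{22}\le\tfrac12+Cr.\tag{15}$$

Write $u=z/(1+\mu)+v$. By homogeneity of $h_t$,
$$Av=D^2\Pi\,z/(1+\mu)-\nabla\Pi=\big(O(t^p),\,O(t^{p+2})\big).$$
So (15) gives $v=O(t^2)$, and $N(z)=\ell_1z+O(t^2)$.

*Step 3. The operators $L_j$.* Expanding in $v$ and using Euler's identity, we obtain constants $c_{ij}$ such that
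$$E_j:=A(L_j-\ell_jI)=\sum_{i=1}^jc_{ij}D^{i+2}(h_t^q/q)\,v^i-\big(D^{j+2}\Pi\,u^j-\ell_jD^2\Pi\big).$$
By (14), the $(1,1)$ entry of the sum is $O(t)$, and its other entries are $O(t\omega)$.

The entries of the last parenthesis are $O(t^{p-2j})$. Its $(2,2)$ entry vanishes for $|z_2|<r/4$, and so is $O(\omega t^{p-2j})$. Since $t^{p-2j}\le t\sqrt\omega$ for $j\le m$,
$$E_j=\begin{pmatrix}O(t)&O(t\sqrt\omega)\\O(t\sqrt\omega)&O(t\omega)\end{pmatrix}.$$
Hence $|\langle E_jy,y\rangle|\le O(t)\langle Ay,y\rangle$, that is, $\rho(L_j-\ell_jI)=O(t)$. Thus $\psi$ satisfies (a) for small $t$.

*Step 4. Invariance of $\Omega$.* On the support of $\Pi$, we have $u_1=1/(1+\mu)+O(t^2)$. For $j=1$, the formula in Step 3 then gives, more precisely,
$$(E_1)_{12}=-\lambda t^p\theta''\xi'/(1+\mu)+O(t\omega).$$
By (15), the function $\tau=t^p(A^{-1})_{22}\theta''\xi'$ is bounded, and
$$L_1=\ell_1I-\frac{\lambda\tau}{1+\mu}T+O(t),\qquad T=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
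As $T^2=0$, the choice of $\lambda$ yields
$$G(z)=\gamma z+(0,\tau)+O(t).$$
If $|z_2|\le r/4$, then $\xi'=1$ and $-Cr\le\tau\le1+Cr$. Otherwise, $\tau=O(t^p)$. So $G(U)$ lies within distance $Cr+O(t)$ of the segment joining $\gamma P$ to $JP$. This segment is a compact subset of $\Omega$, and (b) follows for small $r$ and $t$.

*Step 5. The cycle.* Let $Q=\{|z_1-1|\le t^2,\ |z_2|\le t^2\}$. Multiplying the second component of $\nabla\psi$ by $t^{-p}$ does not change $G$. By (13) and $p\ge10$, the resulting map differs by $O(t^4)$ in $C^3(Q)$ from
$$\widehat F(z)=\big(z_1^{1+\mu},\ 2z_1^\mu z_2-\lambda(z_1-1)^2\big).$$
Hence $G$ differs by $O(t^4)$ in $C^1(Q)$ from the iteration function $\widehat G$ of $\widehat F$.

For $\widehat F$ at $(1,0)$, we find $u=(1/(1+\mu),0)$ and $L_1=\ell_1I-\lambda T/(1+\mu)$. Thus $\widehat G(1,0)=(\gamma,1)=JP$.

When $\mu=0$, we have $\lambda=2$, $u=(z_1,\ z_2+z_1^2-1)$ and $L_1=-2z_1T$, so that $\widehat G\equiv(0,1)$. The map $\widehat G$ depends only on $\mu$ and $H$. By continuity, we may choose $\mu_0$ so that $\|\widehat G'(1,0)\|_\infty<1/8$ for $\mu<\mu_0$.

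Since $\|J\|_\infty\le2$, for small $t$ the map $JG$ has Lipschitz constant at most $1/2$ on $Q$ in the maximum norm. It moves the center of $Q$ by $O(t^4)$. It is therefore a contraction of $Q$ into itself, with a fixed point $\bar z$. As $G$ commutes with $J$, we have $G^2=(JG)^2$, and $\{\bar z,J\bar z\}$ is the cycle required in (c).

*Step 6. Compact support.* Fix $r$ and $t$. In the definition of $\psi$, replace $h_t$ by
$$\tilde h=h+\zeta(\eta\log|x|)(h_t-h).$$
The new function differs from $h^q/q$ by some $\Xi\in C_c^\infty(\Omega)$. For small $\eta$, nothing changes near $U\cup JU$.

For $s>0$, put $c=\zeta(\eta\log s)$. On the part of $\mathcal C\cup J\mathcal C$ where $1/2\le|y|\le2$, the function $\tilde h(sy)/s$ differs from $(1-c)h+ch_t$ by $O(\eta)$ in $C^{m+2}$, uniformly in $s$. The $q$th powers of these combinations form a compact family with positive definite Hessians, and each satisfies (12).

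Outside $U\cup JU$, the Hessian therefore remains positive definite, and $L_j$, $N(x)/|x|$ and $G(x)/|x|$ differ from their values in (12) by $O(\eta)$. The two cones make a positive angle with $\partial\Omega$. So (a)–(c) persist for small $\eta$. □

We now insert this perturbation in a system with a regular root.

**Theorem 4.1.** Let $H$ satisfy (11), and let $m\ge2$. For all sufficiently large $k$, there is a $C^\infty$ gradient system on $\mathbb R^2$ with the following properties:

(i) $\rho(L_F)\le1/k$ and $|L_{F'}|\le k+2$ on the whole plane;

(ii) the iteration (1) has an attracting cycle of period two;

(iii) the root and the cycle are interior to a compact square $\Sigma$, with $G(\Sigma)\subset\Sigma$ and $L_{F'}\le0$ on $\Sigma$;

(iv) $\rho(L_j)\le C_m/k$ on the whole plane for $j\le m$, where $C_m$ depends only on $m$;

(v) Newton's method satisfies $|N(x)-x^*|\le|x-x^*|/k$ for all $x$.

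**Proof.** Take $\mu=1/(k+1)$, so that $\ell_1=1/(k+2)$ and $\ell_2=-k\ell_1^2$. Fix a smooth convex function $w$ equal to $\max\{s,1-s\}$ for $|s-1/2|\ge1/4$. Then $|w'|\le1$ and $w\ge\max\{s,1-s\}$. Define $f$ on $\mathbb R$ by
$$f''/f'=\mu/w,\qquad f(s)=s^{1+\mu}-1\quad(s\ge3/4).$$
Then $L_{f'}=1-w'/\mu$ lies in $[-k,k+2]$, and it equals $-k$ for $s\ge3/4$.

For $s\ge1$, convexity gives $0\le f/f'\le s-1$. For $s<y<1$, we have $f'(y)/f'(s)\le[(1-s)/(1-y)]^\mu$. Integration in $y$ gives $|f(s)/f'(s)|\le(1-s)/(1-\mu)$. Hence, on the whole line,
$$|f/f'|\le w/(1-\mu),\qquad |L_f|\le\mu/(1-\mu)=1/k.$$
Repeated differentiation of $f''=\mu f'/w$ gives $|f^{(j+1)}/f'|\le C_j\mu w^{-j}$. Thus the uncoupled system $(f(x_1),f(x_2))$ satisfies (i), (iv) and (v), with $x^*=(1,1)$.

The scalar iteration function $G_f$ satisfies, with $L=L_f$,
$$G_f'=1-(1-L)H(L)-H'(L)(L-2L^2+L^2L_{f'}).$$
By (11), for $s\ge3/4$ this equals $L^2[kH'(L)+O(1)]$, which is nonnegative for large $k$. Also $H(L)>0$, so $G_f(3/4)\ge3/4$ and $G_f(b)\le b$ for every $b>1$. Therefore $G_f$ maps $[3/4,b]$ into itself.

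Choose $0<\varepsilon<\ell_1$ so small that
$$\ell_1+\varepsilon<1/k,\qquad\ell_2+\varepsilon<0,\qquad|\ell_2|+\varepsilon<(k+2)(\ell_1-\varepsilon)^2.\tag{16}$$
Take $\Xi$ from Lemma 4.1, and let $S\subset\Omega$ be a compact neighborhood of its support and of the cycle. For large $\Lambda$, define
$$\phi(x)=\int_1^{x_1}f+\int_1^{x_2}f+\Lambda^q\,\Xi(x/\Lambda),\qquad F=\nabla\phi.$$
Outside $\Lambda S$, this is the uncoupled system. For $y\in S$,
$$\Lambda^{1-q}F(\Lambda y)=\nabla(h^q/q+\Xi)(y)-\Lambda^{1-q}(1,1).$$
So $F'$ is positive definite everywhere, and the last term tends to zero as $\Lambda\to\infty$.

By compactness, the inequalities in Lemma 4.1(a) hold on $\Lambda S$ for large $\Lambda$. Together with (16), they give (i), (iv), (v) and $L_{F'}\le0$ there. The attracting cycle persists by the implicit function theorem, which proves (ii).

Finally, Lemma 4.1(b) gives $G(\Lambda S)\subset\Lambda S'$ for a compact set $S'\subset\Omega$ independent of large $\Lambda$. We can therefore choose $\Lambda$ and then $b$ so that $\Lambda(S\cup S')$ is interior to $\Sigma=[3/4,b]^2$. On $\Sigma\setminus\Lambda S$, the map $G$ acts by $G_f$ in each coordinate, and $L_{F'}\le0$. This proves (iii). □

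**Corollary 4.1.** For the super-Halley method, (4) holds for all sufficiently large $k$.

**Proof.** The lower bounds are Remark 2.1 and Theorem 3.1. In Theorem 4.1, $\phi$ is strictly convex and has a minimizer, so its sublevel sets are compact. One of them contains the cycle, whence $M_2(k)\le k+2$. For $d\ge3$, add $(x_3^2+\cdots+x_d^2)/2$ to $\phi$. □

**Remark 4.1.** By Theorem 4.1(iii), the sign criterion $L_f<1$, $L_{f'}\le0$ of Ref. 1 does not extend to invariant squares in the plane. By (iv), small spectral radii for any fixed number of the operators $L_j$ do not ensure convergence either. Ref. 1 states its convexity criteria only for scalar equations, so the example limits their extension and does not contradict them. For $d\ge3$, we have determined the order of $M_d(k)$, but not whether $M_d(k)/k$ tends to $1$.
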